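# Competitive Deep Exploration via Estimated Gains: Deterministic MDPs with Independent Priors and Terminal Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based methods estimate uncertainty in order to decide where to explore. The ideal they approximate is the Bayes-optimal learner. We show how to compete with this learner in layered deterministic MDPs with a fixed start, terminal rewards, and an arbitrary known prior that is independent across state-action pairs.

For horizon $H$ and $A$ actions, our algorithm matches, up to $\varepsilon$, the expected best reward that any learner can find in $K$ episodes. It plays $O(H^2K/\varepsilon)$ episodes in expectation, whatever the numbers of states and actions. Its running time is $(2AKH/\varepsilon)^{O(H)}$, whereas direct Bayes-adaptive planning has $KH$ in the exponent. For binary rewards and an almost surely reachable goal, we obtain Bayesian regret $O(H^2)$ times the optimum, plus $O(H^2)$. A second algorithm runs in quasi-polynomial expected time for every horizon, with an overhead of $(H\log(2KH/\varepsilon))^{O(\log H)}/\varepsilon^3$ in episodes.

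Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has constant overhead, even for $H=3$, once we allow either intermediate rewards or a single stochastic transition.

## 1 Introduction

A posterior over models tells an agent what it does not know. The uncertainty Bellman equation (UBE) turns this posterior into an upper bound on the variance of Q-values [1]. Zhou, Li and Wang tighten the bound and use it in POMBU, whose posterior is built from an ensemble of deterministic models [2]. Luis et al. later obtain the exact variance [3]. All three works use these quantities to direct exploration. They leave open whether the resulting agent uses its posterior nearly as well as the Bayes-optimal agent would.

Existing guarantees answer other questions. Minimax bounds for posterior sampling [4, 5] and near-Bayesian bonuses [6] grow with the number of state-action pairs. They say little when the MDP is huge but the prior makes a short search possible. Sparse sampling [7] has no dependence on the number of states, but on the Bayes-adaptive MDP it takes time exponential in the total number of interactions.

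Comparisons with an optimal learner are known in simpler settings. Thompson sampling makes at most twice the optimal number of mistakes in bandits with independent arms [8]. Influence-based strategies are competitive for evaluating a function when every input can be queried directly [9]. Index rules solve costly search over independent boxes [10], also under tree-like order constraints, while more general constraints make the problem NP-hard [11]. In an MDP, the agent must discover how to reach a state before it can test it. Moreover, routes merge, so their prospects are correlated even under an independent prior.

We study the deterministic models of POMBU with rewards paid at the end of the episode, as in combination locks and goal-reaching tasks. The paper makes three contributions.

First, we give an algorithm that needs only $O(H^2/\varepsilon)$ times as many episodes as the Bayes-optimal learner. It uses ordinary episodes and requires neither a reward gap nor a unique optimal policy. We know of no earlier guarantee of this kind for unknown transitions. Uncertainty bonuses and posterior sampling provably lack it.

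Second, we reduce the running time from exponential in $H$ to quasi-polynomial. The overhead in episodes grows, but it remains independent of the size of the MDP.

Third, we show that determinism and terminal rewards are both needed for constant overhead in polynomial time, under a standard complexity assumption.

## 2 Background

The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$. There are $S$ states in total and at most $A$ actions per state. Every episode starts at $s_0$.

**Assumption 1.** Each pair $e=(s,a)$ with $s\in\mathcal S_h$ and $h<H$ leads to a fixed but unknown state $X_e\in\mathcal S_{h+1}$.

**Assumption 2.** Under the prior, which the learner knows, the variables $X_e$ are independent.

**Assumption 3.** The reward of an episode is $r(s_H)\in[0,1]$, for a known function $r$ of its last state.

The marginal laws of the $X_e$ are arbitrary. For instance, $X_e$ may be the prediction of a uniformly chosen ensemble member, as in [2]. An unknown terminal reward with finitely many values can be encoded in the last transition.

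For a learner $B$, let $\mathrm{Best}(B)$ be the largest reward it observes. Define
$$\mathrm{OPT}_K=\sup_B\ \mathbb E[\mathrm{Best}(B)],$$
where the supremum is over all randomized adaptive learners that play $K$ episodes. No learner earns more than $K\cdot\mathrm{OPT}_K$ in expectation over $K$ episodes. No policy recommended after $K-1$ episodes has expected value above $\mathrm{OPT}_K$. Conversely, an observed reward can be collected again by replaying its path.

A *probe* reveals $X_e$ for a pair $e$ whose state has already been reached. It costs at most one episode: replay a known path to the state and take the action, as in Go-Explore [12]. We discard the rest of that episode. A *search from $y$* is a randomized adaptive sequence of probes that starts with only $y$ reached and never repeats a pair. We write $N(B)$ for the number of probes of a search $B$. A $K$-episode learner is a search from $s_0$ with $N(B)\le KH$.

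## 3 Gain Estimation

This section first explains why the uncertainty in Q-values is not enough, and then replaces it by a different quantity. The proofs are in Appendix A.1–A.5.

### 3.1 Limits of the Uncertainty in Q-values

Let $\bar Q$ be the posterior mean Q-value and $U$ the variance bound of [2]. The *bonus rule* with $\beta\ge0$ plays, in each episode, a first action and a policy that maximize $\bar Q+\beta\sqrt U$ at $s_0$. It is an idealization of the exploration step of POMBU.

**Proposition 1.** For all integers $H,q\ge2$ there is a prior satisfying Assumptions 1–3 with $\mathrm{OPT}_K\ge3/4$ for $K=Hq\lceil\ln 8H\rceil$. Under this prior, the bonus rule for every $\beta$, and posterior sampling, have expected best reward below $1/2$ after $\lfloor q^H/8\rfloor$ episodes.

With deterministic models and binary rewards, the value of a deterministic policy is a Bernoulli variable. Its variance is therefore determined by its mean. The variance cannot tell a single long shot from a sequence of obstacles that can be overcome one at a time.

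### 3.2 Gain Estimation Algorithm

We score a pair by how much the *whole subsequent search* through it would improve the best known reward. Algorithm 1 keeps a set $\mathcal D$ of visited states and the best reward $m$ found so far. The *gain* $g(e,\mathcal D,m)$ is the expected increase of $m$ caused by probing $e$ and then calling $\mathrm{Visit}(X_e)$. This definition is not circular, because that call involves only later layers.

To *test* a procedure at threshold $\theta$, we simulate it $n$ times, each time with fresh prior draws for the unrevealed pairs. The test passes if the average payoff is at least $3\theta/4$. Tests use no real episodes.

> **Algorithm 1: Gain-directed search with price $c$**
>
> Set $\mathcal D=\emptyset$ and $m=0$. Call $\mathrm{Visit}(s_0)$. Output the best path found, or any path if none was found.
>
> $\mathrm{Visit}(s)$:
> 1. If $s\in\mathcal D$, return. Otherwise add $s$ to $\mathcal D$.
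> 2. If $s\in\mathcal S_H$, set $m\leftarrow\max(m,r(s))$ and return.
> 3. For each pair $e=(s,a)$ in turn, test the procedure "probe $e$, then $\mathrm{Visit}(X_e)$" at threshold $c$, with the increase of $m$ as its payoff. If the test passes, run the procedure. Otherwise skip $e$.

Call a test *incorrect* if it fails when the mean payoff is at least $\theta$, or passes when the mean is below $\theta/2$. The *ideal version* of an algorithm reverses every incorrect answer, including those inside simulations. It is defined from the innermost calls outward and is used only in the analysis.

**Lemma 1.** If all thresholds are at least $c$, an algorithm and its ideal version can be coupled to agree except with probability $Ze^{-nc/32}$. Here $Z$ is the expected total number of tests in the ideal version, at all depths.

The next lemma turns part of a search into a search in its own right. Replacing outcomes by simulated ones is a standard device in stochastic probing [13].

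**Lemma 2.** Let the outcomes $X_e$ be independent. Mark some probes of a search, deciding each mark before the outcome is seen. Suppose each marked probe is made at $y$ or at the outcome of an earlier marked probe. Then the marked probes and their outcomes have the law of a search from $y$. This remains true conditionally on an event determined before the first marked probe.

The key step shows that whatever a competitor finds beyond our search can be charged to its probes, at price $c$ each.

**Lemma 3.** Suppose $m\ge0$ is at least the reward of every terminal state in $\mathcal D$. Run the ideal $\mathrm{Visit}(s)$ from $(\mathcal D,m)$, and let $m'$ be the final value of $m$. Let $B$ be any search from $s$ that makes no probe at a state of $\mathcal D$, run in the same MDP with independent randomness. Then
$$\mathbb E\,(\mathrm{Best}(B)-m')^+\le c\,\mathbb E N(B),$$
where $\mathrm{Best}(B)=0$ if $B$ reaches no terminal state.

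Our main theorem follows.

**Theorem 1.** Under Assumptions 1–3, let $K\ge1$ and $\varepsilon\in(0,1)$. Run Algorithm 1 with $c=\varepsilon/(2KH)$ and a suitable $n=\mathrm{poly}(A,K,H,1/\varepsilon)$. Then:

1. It plays at most $5H^2K/\varepsilon$ episodes in expectation.
2. For every $K$-episode learner $B$, run in the same MDP with independent randomness, $\mathbb E(\mathrm{Best}(B)-m)^+\le\varepsilon$. In particular, the output path has expected reward at least $\mathrm{OPT}_K-\varepsilon$.
3. It uses $(2AKH/\varepsilon)^{O(H)}$ operations and prior draws, independently of $S$.

For binary rewards, let $L_T$ be a learner's expected number of unrewarded episodes among the first $T$, and let $L_T^*$ be its infimum over learners. If a rewarding state is almost surely reachable, $L_T$ is exactly the Bayesian regret.

**Theorem 2.** Under Assumptions 1–3 with $r\in\{0,1\}$, for every $T$ there is an algorithm with running time $(2ATH)^{O(H)}$ and
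$$L_T\le 40H^2\,(4L_T^*+1).$$

### 3.3 Discussion

**Computational cost.** For every fixed horizon, Theorems 1 and 2 give constant-factor guarantees in polynomial time. The exponent is $O(H)$, as in sparse sampling for a *known* MDP [7]. The number of episodes does not enter it.

**Propagation of failures.** A gain depends on $\mathcal D$. Once a shared state has been searched, all routes into it lose their value. A quantity attached to a single state-action pair and a single rollout does not anticipate this effect.

**Dependence between actions.** The analysis in [2] assumes independence only across states. Theorem 1 extends to that case with $20AH^2K/\varepsilon$ episodes. Insert after each state $s$ an intermediate state that lists all outcomes $X_{s,a}$ and has known transitions to them. The new MDP has horizon $2H$ and satisfies Assumption 2. Each of its probes costs at most $A$ real episodes.

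## 4 Exploration with Long Horizons

Algorithm 1 nests simulations to depth $H$. To reduce the depth, we search for promising intermediate states and continue from them. The recursion is in the spirit of Savitch's algorithm [14] and of recursive greedy methods for network design [15, 16]. Here the graph is unknown, so reaching an intermediate state is itself an exploration problem.

Fix integers $b\ge2$ and $I,J\ge1$. Prices $c$ are powers of two in $[2^{1-I},1]$. The procedure $\mathrm{Find}(y,G,c)$ starts from a reached state $y\in\mathcal S_u$ and *succeeds* if it returns a reached state of $G\subseteq\mathcal S_w$. All probabilities refer to the current posterior, and the payoff in every test is the indicator of success.

> **Algorithm 2: $\mathrm{Find}(y,G,c)$**
>
> If $w=u$, succeed exactly when $y\in G$.
>
> If $w=u+1$, probe in turn each pair $e$ at $y$ with $\Pr(X_e\in G)\ge c$, stopping at the first success.
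>
> Otherwise set $d=\lceil\log_b(w-u)\rceil$ and $v=u+b^{d-1}$, and run $P_J(y)$.
>
> $P_j(z)$, for $z\in\mathcal S_h$ with $u\le h\le v$:
> 1. If $h=v$, return the result of $\mathrm{Find}(z,G,c)$. If $h<v$ and $j=0$, fail.
> 2. For each layer $k\in\{h,\dots,v\}$ and each power of two $\theta\in[c,1]$, let $G_{k,\theta}$ consist of the $z'\in\mathcal S_k$ for which $P_{j-1}(z')$ passes a test at threshold $\theta$.
> 3. *Attempt* $(k,\theta)$ runs $\mathrm{Find}(z,G_{k,\theta},c/\theta)$ and, if this returns $z'$, runs $P_{j-1}(z')$. Test every attempt at threshold $c$. If none passes, fail.
> 4. Run an attempt that passed. If it succeeds, return its result. Otherwise go to step 2.

We call $d$ the *level* of the call, with $d=0$ if $w-u\le1$. Put $\Gamma_d=(16HIJ)^d$.

A search is *depth-first* if it maintains a path from its starting state and, at each step, does one of two things. It either removes the last state of the path, or probes a pair at that state and appends the outcome. Algorithm 1 is depth-first.

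**Lemma 4.** For every product law of the outcomes, the ideal $\mathrm{Find}(y,G,c)$ of level $d$ has the following properties.

1. Its expected number of probes is at most $2^d(w-u)\Pr(\mathrm{Find}\text{ succeeds})/c$.
2. Every depth-first search $B$ from $y$ that always makes fewer than $2^J$ probes satisfies
$$\Pr(B\text{ reaches }G)\le\Pr(\mathrm{Find}\text{ succeeds})+\Gamma_d\,c\,\mathbb E N(B).$$

Lemma 3 shows that a depth-first search can compete with every learner. Combining the two lemmas gives the following result, proved in Appendix A.6–A.7.

**Theorem 3.** Under Assumptions 1–3, suppose the prior is given as a table. Let $2\le b\le H$, $K\ge1$ and $\varepsilon\in(0,1)$. Put $\ell=\lceil\log_bH\rceil$ and $\Lambda=\log_2(2KH/\varepsilon)$. There is an algorithm whose output path has expected reward at least $\mathrm{OPT}_K-\varepsilon$ and which uses, in expectation,
$$K\,(H\Lambda)^{O(\ell)}/\varepsilon^3\ \text{ episodes}\qquad\text{and}\qquad(SAK/\varepsilon)^{O(b\ell^2\Lambda)}\ \text{ time}.$$

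The choice $b=2$ gives quasi-polynomial time. For fixed $\eta\in(0,1)$, the choice $b=\lceil H^\eta\rceil$ gives overhead $\mathrm{poly}(H,\log K,1/\varepsilon)$ in time $(SAK/\varepsilon)^{O(H^\eta\Lambda)}$.

## 5 Necessity of the Assumptions

Under Assumptions 1 and 3, all routes to a state are equally good. Without either assumption, a learner may inspect a state through a poor route and then look for a good route to it. Choosing what to inspect becomes hard.

**Theorem 4.** Assume the randomized Exponential Time Hypothesis (ETH), and fix $C\ge1$. Consider instances with $H=3$ that satisfy Assumptions 1–3 apart from one of the following changes:

1. known rewards are also paid at the first step; or
2. one pair has a known stochastic transition.

In either class, no randomized polynomial-time algorithm, given the prior and $K$, can always play at most $CK$ episodes in expectation and recommend a policy whose expected value is within $1/10$ of the best achievable after $K$ episodes.

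The proof is in Appendix A.8.

## 6 Conclusion

For deterministic models with independent priors and terminal rewards, exploration can compete with the Bayes-optimal learner at a cost in episodes that does not depend on the size of the MDP. The useful score is the expected gain of a search, given what has already been searched. The algorithms are theoretical, and we report no experiments. We do not know whether polynomial time and polynomial overhead can be achieved together when the horizon is unbounded.

## References

1. B. O'Donoghue, I. Osband, R. Munos, V. Mnih. The uncertainty Bellman equation and exploration. ICML 2018.
2. Q. Zhou, H. Li, J. Wang. Deep model-based reinforcement learning via estimated uncertainty and conservative policy optimization. arXiv:1911.12574.
3. C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, J. Peters. Model-based uncertainty in value functions. AISTATS 2023.
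4. I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS 2013.
5. T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
6. J. Z. Kolter, A. Y. Ng. Near-Bayesian exploration in polynomial time. ICML 2009.
7. M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.
8. M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
9. G. Blanc, J. Lange, L.-Y. Tan. Query strategies for priced information, revisited. arXiv:2010.11381.
10. M. Weitzman. Optimal search for the best alternative. Econometrica, 1979.
11. S. Boodaghians, F. Fusco, P. Lazos, S. Leonardi. Pandora's box problem with order constraints. EC 2020.
12. A. Ecoffet, J. Huizinga, J. Lehman, K. O. Stanley, J. Clune. First return, then explore. Nature, 2021.
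13. A. Gupta, V. Nagarajan, S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. SODA 2017.
14. W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.
15. M. Charikar et al. Approximation algorithms for directed Steiner problems. Journal of Algorithms, 1999.
16. C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.
17. S. Im, V. Nagarajan, R. van der Zwaan. Minimum latency submodular cover. ACM Transactions on Algorithms, 2016.
18. P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. STOC 2017.
19. D. Russo, B. Van Roy. Satisficing in time-sensitive bandit learning. Mathematics of Operations Research, 2022.

# Appendix

## A Proof

We repeatedly use the following fact. Given a procedure's internal randomness and the outcomes it has probed, the unprobed outcomes are independent and have their original laws. Indeed, once the randomness is fixed, a transcript constrains only the outcomes that appear in it.

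### A.1 Proof of Proposition 1

Build a chain of states $s_0,\dots,s_H$ with $r(s_H)=9/10$. Each $s_h$ with $h<H$ has $q\lceil\ln8H\rceil$ actions. Each of them leads to $s_{h+1}$ with probability $1/q$, and otherwise to a known path with reward $0$. Add $q^{2H}$ *decoy* actions at $s_0$. Each decoy leads to a known path with reward $1$ with probability $2q^{-H}$, and otherwise to reward $0$.

Trying all chain actions, layer by layer, takes at most $K$ episodes. Each layer is blocked with probability at most $1/(8H)$. Hence $\mathrm{OPT}_K\ge\frac78\cdot\frac9{10}>\frac34$.

In our setting, the local uncertainty of [2] is $\mathrm{Var}(\bar V(X_e))$, where $\bar V$ is the posterior mean value and $\bar V=r$ on the last layer. The bound $U$ is the expected sum of these terms along a rollout of the mean model. By the law of total variance, $U$ is at most the variance of the return of that rollout. Thus $U\le\bar Q(1-\bar Q)$, with equality for a decoy.

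The function $x+\beta\sqrt{x(1-x)}$ is strictly increasing on $[0,1/2]$. An untried decoy has $\bar Q=2q^{-H}\le1/2$, while the unexplored chain has $\bar Q\le q^{-H}$. So the bonus rule tries only decoys until it is rewarded. Within $q^H/8$ episodes, this happens with probability at most $1/4$.

Posterior sampling is distracted in the way it is in many-armed bandits [19]. It plays a decoy whenever the sampled model has a rewarding one. The probability that this fails in one of the first $q^H/8$ episodes is at most
$$\frac{q^H}{8}\exp\!\big(-2(q^H-1/8)\big)<\frac18.$$
Its expected best reward is therefore below $1/4+1/8$. ∎

### A.2 Proof of Lemmas 1 and 2

*Lemma 1.* Conditionally on the start of a test in the ideal version, its $n$ payoffs are independent, identically distributed and in $[0,1]$. By the multiplicative Chernoff bounds, its answer needs reversing with probability at most $e^{-n\theta/32}$. Run both versions with the same randomness in the same MDP. They agree until the first reversal, and the expected number of reversals is at most $Ze^{-nc/32}$. ∎

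*Lemma 2.* Run the given search, making its marked probes for real and answering the others with fresh independent draws. No pair is probed twice, so every answer has the correct law given the past. The transcript therefore has the correct law. The real probes form a search from $y$.

An event determined before the first marked probe depends only on the internal randomness of this new search. Conditioning on it changes only the law of that randomness. ∎

### A.3 Proof of Lemma 3

We use backward induction on the layer of $s$. The left side is zero if $s$ is terminal or $s\in\mathcal D$, so assume neither.

Since $(\mathrm{Best}(B)-m)^+\le(m'-m)+(\mathrm{Best}(B)-m')^+$, the induction hypothesis has the following consequence. Let $(\mathcal D_e,m_e)$ satisfy the hypothesis of the lemma, and let $e$ be a pair in the layer of $s$ or later. Suppose a search $B'$ first probes $e$ and then continues from $X_e$ without probing at states of $\mathcal D_e$. Conditioning on $X_e$ gives
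$$\mathbb E(\mathrm{Best}(B')-m_e)^+\le g(e,\mathcal D_e,m_e)+c\,(\mathbb EN(B')-1).\tag{1}$$

Now condition on the **entire** run of $\mathrm{Visit}(s)$. Let $(\mathcal D',m')$ be its final state, and write $\mathbb E'$ for the conditional expectation. Every pair at a state of $\mathcal D'\setminus\mathcal D$ was either probed or skipped. The outcome of every probed pair lies in $\mathcal D'$. Skipped pairs, and pairs at states outside $\mathcal D'$, still have their independent prior laws.

For each skipped pair $e$, define a set $B_e$ of probes of $B$. It contains $B$'s probe of $e$, if there is one. Recursively, it contains every probe made at a state outside $\mathcal D'$ that $B$ first reached through a probe of $B_e$. These sets are disjoint. Membership in them is decided before the outcome of the probe is seen. Let $M_e$ be the largest terminal reward among the outcomes of $B_e$, or $0$ if there is none.

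Suppose $B$ reaches a terminal state $t$ with $r(t)>m'$. Then $t\notin\mathcal D'$. Trace a path from $t$ back to $s$, using at each state the probe by which $B$ first reached it. Let $x$ be the state of this path that lies in $\mathcal D'$ and is closest to $t$. Let $e$ be the pair by which the path leaves $x$.

Since $B$ probes at $x$, we have $x\notin\mathcal D$. Since $X_e\notin\mathcal D'$, the pair $e$ was skipped. The rest of the path belongs to $B_e$. Therefore
$$(\mathrm{Best}(B)-m')^+\le\sum_{e\text{ skipped}}(M_e-m')^+.\tag{2}$$

Fix a skipped pair $e$, and let $(\mathcal D_e,m_e)$ be the algorithm's state when it was skipped. Then
$$\mathcal D_e\subseteq\mathcal D',\qquad m_e\le m',\qquad g(e,\mathcal D_e,m_e)<c.$$
Condition further on the event that $B$ probes $e$. By Lemma 2, $B_e$ has the law of a search that probes $e$ and continues from $X_e$ outside $\mathcal D'$. This search uses only pairs that have their prior laws, so (1) applies. Multiplying by the probability that $B$ probes $e$, we get
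$$\mathbb E'(M_e-m')^+\le c\,\mathbb E'|B_e|.$$
Sum over $e$, use (2) and disjointness, and remove the conditioning. ∎

### A.4 Proof of Theorem 1

Consider the ideal version and fix a layer. The executed calls "probe $e$, then $\mathrm{Visit}(X_e)$" with $e$ in that layer occupy disjoint periods of the run. Each increases $m$ by at least $c/2$ in conditional expectation. Since $m\le1$, there are at most $2/c$ such calls in expectation. Summing over layers gives
$$\mathbb EN\le2H/c.\tag{3}$$
With $c=\varepsilon/(2KH)$, this is $4H^2K/\varepsilon$. Lemma 3 with $\mathcal D=\emptyset$ gives $\mathbb E(\mathrm{Best}(B)-m)^+\le cKH=\varepsilon/2$.

Each call of Visit makes at most $A$ tests and $A(n+1)$ calls at the next layer. So there are at most $(2A(n+1))^H$ tests. Choose $n$, polynomial in $A,K,H,1/\varepsilon$, such that
$$(2A(n+1))^He^{-nc/32}\le\frac{\varepsilon}{2HA^H}.$$
Every run makes at most $HA^H$ real probes. By Lemma 1, passing to the actual algorithm adds less than one expected probe and at most $\varepsilon/2$ to the loss. This proves the first two claims. The same count of calls proves the third. ∎

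### A.5 Proof of Theorem 2

We use a doubling argument familiar from minimum-latency problems [17]. Let $k=\lfloor\log_2T\rfloor$. In phase $i=0,\dots,k$, run Algorithm 1 with $K=2^i$ and $\varepsilon=1/4$, taking the current posterior as the prior. This posterior is again a product law. Once a reward is found, replay its path in all remaining episodes. If all phases fail, play arbitrarily. For the analysis, let the phases continue past episode $T$ if necessary.

Let $u_i$ be the probability that all phases before $i$ fail, so $u_0=1$. By Theorem 1,
$$L_T\le\sum_{i=0}^k20H^22^iu_i+Tu_{k+1}\le20H^2\Sigma,\qquad\text{where }\Sigma=\sum_{i=0}^{k+1}2^iu_i.$$

Fix a learner $B$. Let $f(t)$ be the probability that it has no reward in its first $t$ episodes. Then $L_T(B)\ge\sum_{t=1}^Tf(t)$. Since $f$ is nonincreasing,
$$\sum_{i=0}^k2^if(2^i)\le2L_T(B).$$

Apply Theorem 1(2), conditionally on the start of phase $i$, to the first $2^i$ episodes of $B$. It gives $u_{i+1}\le f(2^i)+u_i/4$. Multiplying by $2^{i+1}$ and summing yields
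$$\Sigma\le1+4L_T(B)+\Sigma/2.$$
Hence $\Sigma\le2+8L_T(B)$. Take the infimum over $B$. ∎

### A.6 Proof of Lemma 4

We use induction on $w-u$, for all product laws and prices at once.

The case $w=u$ is immediate. If $w=u+1$, every probe of Find succeeds with probability at least $c$, which gives (1) of the lemma. If $B$ reaches $G$ and Find does not, then $B$ succeeded on a pair whose success probability is below $c$. This has probability at most $c\,\mathbb EN(B)$, which gives (2) of the lemma.

Now let $d\ge1$. The calls $\mathrm{Find}(z,G_{k,\theta},c/\theta)$ have level at most $d-1$. The calls $\mathrm{Find}(z,G,c)$ with $z\in\mathcal S_v$ have level at most $d$. Both kinds span fewer than $w-u$ layers.

Consider one pass through steps 2 and 3 of $P_j(z)$. Under the current posterior, define:

- $p(z')$, the success probability of $P_{j-1}(z')$;
- $f_{k,\theta}$, the success probability of $\mathrm{Find}(z,G_{k,\theta},c/\theta)$;
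- $\alpha_{k,\theta}$, the success probability of attempt $(k,\theta)$.

The first part of the attempt probes only layers below $k$. The law of the second part depends only on the posterior in layers $k$ and above. Also, $p\ge\theta/2$ on $G_{k,\theta}$. Hence
$$\theta f_{k,\theta}\le2\alpha_{k,\theta}.\tag{4}$$
Every executed attempt succeeds with probability at least $c/2$, so the loop terminates almost surely.

**Number of probes.** We show by induction on $j$ that $P_j(z)$, for $z\in\mathcal S_h$, makes at most
$$2^d(w-h)\Pr(P_j(z)\text{ succeeds})/c$$
probes in expectation. For $h=v$ this follows from the outer induction. For $h<v$ and $j=0$ it is trivial.

Otherwise, by (4), the first part of an attempt costs at most
$$2^{d-1}(k-h)\,\theta f_{k,\theta}/c\le2^d(k-h)\,\alpha_{k,\theta}/c.$$
The second part costs at most $2^d(w-k)\alpha_{k,\theta}/c$. The expected sum of $\alpha_{k,\theta}$ over the executed attempts is the success probability of $P_j(z)$. This proves the claim, and $j=J$ gives the first part of the lemma.

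**Comparison with $B$.** By Lemma 2 we may assume that $B$ probes only layers below $w$. Let $N^-$ count its probes in layers below $v$, and let $N^+$ count the others. Put $\lambda_j=16jHI\,\Gamma_{d-1}$.

We prove the following by induction on $j$. If $B$ is a depth-first search from $z\in\mathcal S_h$ with $N^-<2^j$ and $N<2^J$ surely, then
$$\Pr(B\text{ reaches }G)\le\Pr(P_j(z)\text{ succeeds})+c\,\mathbb E[\lambda_jN^-+\Gamma_dN^+].\tag{5}$$
Since $\lambda_J=\Gamma_d$, this gives the second part of the lemma.

For $h=v$, (5) follows from the outer induction. For $h<v$ and $j=0$, the search makes no probes. So let $h<v$ and $j\ge1$.

Run $P_j(z)$ and $B$ in the same MDP with independent randomness. Condition on a complete failed run of $P_j(z)$. It suffices to prove, under the resulting product posterior, that
$$\Pr(B\text{ reaches }G)\le c\,\mathbb E[\lambda_jN^-+\Gamma_dN^+].\tag{6}$$
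Whether $B$ makes any probe depends only on its internal randomness. We may condition on its doing so, and thus assume $N^-\ge1$. From now on, $p$, $f_{k,\theta}$ and $G_{k,\theta}$ refer to the last pass of the loop. No attempt passed its test, so (4) gives $\theta f_{k,\theta}<2c$.

*Cutting the search.* Call the $2^{j-1}$-th probe of $B$ below layer $v$ the *cut*, if it occurs. The *prefix* consists of all probes before the cut, or of all probes if there is no cut.

Just after the cut, the path maintained by $B$ has at most one state $Z_k$ in each layer $k\in\{h,\dots,v\}$, and none in later layers. *Piece $k$* consists of the probes made after the cut, from the first moment at which $Z_k$ is the last state of the path until $Z_k$ is removed.

The prefix and the pieces are disjoint, and they contain every probe except the cut. Each has fewer than $2^{j-1}$ probes below layer $v$. The cut cannot reach $G$, since $v<w$.

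By Lemma 2, the prefix has the law of a depth-first search from $z$. Conditionally on $Z_k=z'$, piece $k$ has the law of a depth-first search from $z'$. Applying (5) with $j-1$ to each of them gives
$$\Pr(B\text{ reaches }G)\le p(z)+\sum_{k=h}^v\mathbb E\,p(Z_k)+c\,\mathbb E[\lambda_{j-1}N^-+\Gamma_dN^+],\tag{7}$$
where $p(Z_k)=0$ if $Z_k$ does not exist.

*Bounding the starting values.* For every $z'\in\mathcal S_k$,
$$p(z')\le2c+\sum_\theta2\theta\,\mathbf 1\{z'\in G_{k,\theta}\}.\tag{8}$$
Indeed, if $p(z')\ge2c$, take the largest power of two $\theta\le p(z')$. Then $\theta\ge c$, $p(z')<2\theta$ and $z'\in G_{k,\theta}$.

By Lemma 2, the probes of $B$ below layer $k$ have the law of a depth-first search. The outer induction therefore gives
$$\Pr(B\text{ reaches }G_{k,\theta})\le f_{k,\theta}+\Gamma_{d-1}\,(c/\theta)\,\mathbb EN^-.$$
There are at most $I$ values of $\theta$. Using (8), $\theta f_{k,\theta}<2c$ and $N^-\ge1$, we obtain
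$$\mathbb E\,p(Z_k)\le2c+4Ic+2I\,\Gamma_{d-1}\,c\,\mathbb EN^-\le8I\,\Gamma_{d-1}\,c\,\mathbb EN^-.$$
The same bound holds for $p(z)$, because $B$ surely reaches $z$.

There are $v-h+2\le2H$ such terms in (7). Their sum is at most $(\lambda_j-\lambda_{j-1})\,c\,\mathbb EN^-$. This proves (6). ∎

### A.7 Proof of Theorem 3

We prove the result with loss $5\varepsilon$; rescaling $\varepsilon$ then gives the theorem. Let $Y=2KH^2/\varepsilon^2$ and $J=\lceil\log_2Y\rceil$. Let $I$ be the least positive integer with
$$2^{I-1}\ge Y(16HIJ)^\ell,$$
and set $c=2^{1-I}$. Since $J$ and $\ell$ are $O(\Lambda)$, we have $I=O(\Lambda^2)$. By minimality, $Y\Gamma_\ell\le1/c\le2Y\Gamma_\ell$.

**One target set.** Fix $G\subseteq\mathcal S_H$ and a $K$-episode learner $B$. Consider the ideal Algorithm 1 with reward $\mathbf 1_G$ and price $\varepsilon/(KH)$. It is used only for comparison and is never run.

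By Lemma 3, it reaches $G$ with probability at least $\Pr(B\text{ reaches }G)-\varepsilon$. By (3), it makes at most $\varepsilon Y$ probes in expectation. Stop it before its $2^J$-th probe. By Markov's inequality, this loses at most another $\varepsilon$.

Apply Lemma 4 to the stopped search. The ideal $\mathrm{Find}(s_0,G,c)$ then succeeds with probability at least
$$\Pr(B\text{ reaches }G)-2\varepsilon-\Gamma_\ell\,c\,\varepsilon Y\ \ge\ \Pr(B\text{ reaches }G)-3\varepsilon.$$
It makes at most $2^\ell H/c=K(H\Lambda)^{O(\ell)}/\varepsilon^2$ probes in expectation.

**General rewards.** For $i=1,\dots,\lfloor1/\varepsilon\rfloor$, run Find with $G_i=\{s\in\mathcal S_H:r(s)\ge i\varepsilon\}$. Each run starts from the original prior and ignores the others. Output the best path found. Its reward is at least $\varepsilon$ times the number of successful runs. Its expected reward is thus at least
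$$\varepsilon\sum_i\big(\Pr(\mathrm{Best}(B)\ge i\varepsilon)-3\varepsilon\big)\ge\mathbb E\,\mathrm{Best}(B)-4\varepsilon.$$

**Time and test errors.** Along a chain of nested calls, the level of Find drops after at most $b$ calls. Between consecutive calls of Find there are at most $J+1$ calls of the procedures $P_j$. So the nesting depth is $O(b\ell J)$.

Whatever the posterior, a loop makes at most $2/c+1$ passes in expectation. Each pass makes $\mathrm{poly}(S,I,n)$ calls. The expected work, and the expected number of tests, are therefore at most
$$(SAn/c)^{O(b\ell J)}.$$

By Lemma 1, some $n=\mathrm{poly}(S,A,1/c)$ makes the probability of any incorrect test, over all runs, at most $\varepsilon/(2SA)$. Halt the actual algorithm if its work exceeds $2SA/\varepsilon$ times the above bound on the ideal total work. By Markov's inequality, the two versions then agree except with probability $\varepsilon/(SA)$.

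Repeated probes are answered from memory, so no execution needs more than $SA$ episodes. The exceptional event thus adds at most $\varepsilon$ to the expected number of episodes and to the loss. Finally, $H\le S$ and $1/c\le(KH/\varepsilon)^{O(\ell)}$, which gives the stated time. ∎

### A.8 Proof of Theorem 4

Manurangsi [18] proves the following under ETH. There is a constant $a>0$ such that no polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, can distinguish these cases:

- **Yes:** the graph contains a $k$-clique.
- **No:** every $k$ vertices span at most $n^{-1/(\log\log n)^a}\binom k2$ edges.

Under randomized ETH, his reduction excludes randomized algorithms too. We only need the consequence that, for each constant $\delta>0$, the problem remains hard with $\delta\binom k2$ in the No case. We may assume that $k$ exceeds any fixed constant, since bounded $k$ is solved by enumeration.

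**Construction.** Set
$$p=\frac1{15000C},\qquad t=1500C,\qquad\delta=\frac p{100t^2},$$
$$W=\lceil pk\rceil,\qquad\lambda=\frac{10}{pk^2},\qquad K=\lceil140pk^2\rceil.$$
Each unknown pair is either *open*, leading to the state named below, or *closed*, leading to a dead end. For each vertex $x$, create states $L_x\in\mathcal S_1$ and $R_x\in\mathcal S_2$.

- At $s_0$ there are $\lceil W\ln200k\rceil$ *doors* to each $L_x$. Each is open with probability $1/W$.
- At $s_0$ there is also an action leading to a *side state*. The side state has the same number of doors to each $R_x$, with the same probability.
- For each ordered pair $(x,y)$ of adjacent vertices, a *link* from $L_x$ to $R_y$ is open with probability $\lambda$.
- At each $R_y$, a *gate* to the goal is open with probability $p$.

For class 1, the goal pays $1/2$ and every first action except the side action pays $1/2$. For class 2, the goal pays $1$ and there is no other reward. There the side action reaches the side state with probability $1/2$, independently in each episode, and otherwise reaches a dead end.

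In both classes, a path through an open door, link and gate has value $1$. A policy that takes the side action has value at most $1/2$.

**Yes case.** Consider a learner that knows a $k$-clique. For each clique vertex $x$, it finds open doors to $L_x$ and $R_x$ and inspects the gate of $R_x$. It then tries all clique links into states whose gates are open. In expectation this takes at most $3kW+pk^2\le7pk^2$ episodes. It exceeds $K$ episodes with probability at most $0.05$.

One of the $2k$ states has no open door with probability at most $0.01$. The probability that no open clique link leads to an open gate is
$$\Big(1-p\big(1-(1-\lambda)^{k-1}\big)\Big)^k.$$
This tends to $e^{-10}$, so it is at most $0.01$ for large $k$. Hence the best expected value after $K$ episodes is at least $0.9$.

**No case.** Take any learner that plays at most $CK$ episodes in expectation, and append one episode of its recommended policy. The expected total is at most $150Cpk^2$. Say that a *hit* occurs if it tries an open link that leads to an open gate. In both classes, the expected value of the recommended policy is at most $\frac12+\frac12\Pr(\text{hit})$.

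Each episode tries at most one door. So the expected number of open doors found is at most $150Ck$, and it exceeds $tk$ with probability at most $0.1$.

The first hit occurs on the first trial of some link $(x,y)$. There are two possibilities.

- *The gate of $R_y$ has not been inspected.* Each such trial is a hit with conditional probability $\lambda p$. These trials contribute at most $150Cpk^2\lambda p=0.1$.
- *The gate has been inspected.* Then $R_y$ was reached through a side door, since otherwise there would have been an earlier hit. So open doors have been found for both $x$ and $y$. By averaging over $k$-subsets, any set of at most $tk$ vertices spans at most $\delta t^2k^2$ links. While at most $tk$ open doors have been found, these trials contribute at most $\lambda\delta t^2k^2=0.1$.

Thus $\Pr(\text{hit})\le0.3$, and the expected value is at most $0.65$.

An algorithm as in the theorem would achieve expected value at least $0.8$ in the Yes case and at most $0.65$ in the No case. Simulating it on a constant number of MDPs drawn from the prior would distinguish the cases in randomized polynomial time. This contradicts randomized ETH. ∎
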